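# A Stability Criterion for Nonmonotone Schemes for Nonlinear Diffusion and Reaction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the implicit Euler scheme for $y_t-\Delta g(y)+f(y)=b$, with nondecreasing, absolutely continuous $g$ and $f$ and a symmetric elliptic stencil on a periodic grid. Stability means $\ell^1$ Lipschitz dependence on the initial value and the source, uniformly in all small mesh sizes $h$ and time steps $\tau$. For Lipschitz $f$ and nonconstant $g$, we prove that the scheme is stable if and only if the stencil is monotone or $g$ is bi-Lipschitz. Hence no such stencil of order greater than two is stable for the porous medium equation or the Stefan problem. Sufficiency rests on a maximum norm estimate for nonmonotone difference equations with a measurable coefficient. For $g(y)=y^m$, $f(y)=y^p$, $0<p<1<m$, and $\tau\le ch^2$, every nonmonotone stencil has a stability constant of at least $e^{c/h^2}$, in every norm. The unstable solutions are driven by sources that depend on the mesh.

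**Key words:** Non-Lipschitz nonlinearity, porous medium equation, nonmonotone scheme, stability, order barrier.

**AMS Subject Classifications:** 65M12, 65M06, 35K65.

## 1 Introduction

We study the sequence of nonlinear systems

$$\frac{y^n-y^{n-1}}{\tau}+h^{-2}Ag(y^n)+f(y^n)=b^n,\qquad 1\le n\le 1/\tau. \tag{1.1}$$

Here $h=1/N$, vectors are $N$-periodic functions on $\mathbb Z^d$, and $g,f$ act componentwise. Both functions are nondecreasing and locally absolutely continuous on an interval $J$, and $g$ is not constant. The matrix $A$ is given by a finite stencil,

$$(Ax)_i=\sum_{k\ne0}w_k(x_i-x_{i+k}),\qquad w_k=w_{-k},$$

which is elliptic in the sense that

$$Q:=\tfrac12\sum_k w_kkk^T\ \text{ is positive definite},\qquad a(\xi):=\sum_kw_k(1-\cos k\cdot\xi)>0\ \text{ for }\xi\notin2\pi\mathbb Z^d. \tag{1.2}$$

Thus (1.1) approximates $y_t-\mathcal Lg(y)+f(y)=b$, where $\mathcal L=\operatorname{div}(Q\nabla\,\cdot)$. Examples are the Stefan problem, in which $g$ is constant on an interval, and the porous medium equation with strong absorption,

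$$y_t-\Delta y^m+y^p=b,\qquad 0<p<1<m. \tag{1.3}$$

Let $K(h,\tau)\in[1,\infty]$ be the least constant such that

$$\|y^n-\tilde y^n\|_1\le K\Big(\|y^0-\tilde y^0\|_1+\tau\sum_{l=1}^n\|b^l-\tilde b^l\|_1\Big),\qquad 0\le n\le1/\tau, \tag{1.4}$$

for all $J$-valued solutions $y,\tilde y$ of (1.1) with arbitrary sources $b,\tilde b$. We call the scheme *stable* if $K$ is bounded over all sufficiently small $h$ and $\tau$. The differential equation has this property with $K=1$; see [18] for $f=0$. So does the scheme if the stencil is *monotone*, that is, if all $w_k\ge0$. Stencils of order greater than two are never monotone.

Chen [4] solved $Ax+C\max(0,x)^p=b$ by introducing $x^p$ as a new unknown. For nonnegative solutions, her system has the form of one step of (1.1) with $g(y)=y^{1/p}$ and $f=0$. Its generalized Jacobians are nonsingular whenever $A$ is symmetric positive definite, whatever the signs of its entries. When steps are composed, the inverse Jacobians are multiplied. The question is whether the signs remain irrelevant.

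Earlier work points in both directions. A conservative map is an $L^1$ contraction exactly when it preserves order [5], and convergence theories such as [6] are built on monotonicity. This does not exclude (1.4) with a larger constant. Indeed, linear parabolic schemes with sufficiently regular coefficients are stable in the maximum norm without monotonicity [10, 20], and finite elements satisfy a weak maximum principle without angle conditions [13, 17]. For measurable coefficients, however, the discrete Hölder estimates of [7, 12] require sign conditions. The energy and duality estimates for degenerate or non-Lipschitz problems in [2, 8, 16, 19] do not address (1.4). We know of no earlier result that decides (1.4) for nonmonotone stencils and general $g$.

Our results are as follows.

1. For Lipschitz $f$, the scheme is stable if and only if the stencil is monotone or $g$ is bi-Lipschitz (Theorem 4.2). For degenerate $g$, this gives an order barrier of Godunov's type [9] that holds with an arbitrary stability constant.
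2. For every elliptic stencil, the equation $\dot x+D(t)Ax=0$ is stable in the maximum norm, uniformly over all measurable diagonal $D$ with entries in a fixed interval $[1,\Lambda]$ (Theorem 3.1).
3. For (1.3) and a nonmonotone stencil, $K\ge e^{c/h^2}$ in every norm when $h$ is small and $\tau\le ch^2$ (Theorem 5.1). For lumped linear elements on quasi-uniform planar meshes, one uniformly non-Delaunay edge away from the boundary has the same effect (Theorem 5.2).

The sources in the lower bounds depend on $h$ and $\tau$, although they can be uniformly small (Example 5.1). We do not claim that the scheme diverges for fixed data.

Section 2 reduces the problem to products of matrices. Section 3 proves stability, and Section 4 completes the criterion. Section 5 treats non-Lipschitz reactions and gives an example.

We write $g_-=\operatorname{ess\,inf}g'$ and $g_+=\operatorname{ess\,sup}g'$. Then $g$ is bi-Lipschitz if and only if $g_->0$ and $g_+<\infty$. An interior point of $J$ is *regular* if $g$ and $f$ are differentiable there. The letters $c,C$ denote positive constants independent of $h$ and $\tau$.

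## 2 Linear Reformulation

For nonnegative diagonal matrices $D$ and $V$, let

$$R(D,V)=(I+\tau V+\tau h^{-2}DA)^{-1}.$$

The inverse exists. A null vector satisfies $x=-\tilde DAx$ with a diagonal $\tilde D\ge0$. Hence $x^TAx\le0$, so $Ax=0$ and $x=0$.

The difference $z^n=y^n-\tilde y^n$ of two solutions satisfies

$$z^n=R(D_n,V_n)^T\big(z^{n-1}+\tau(b^n-\tilde b^n)\big), \tag{2.1}$$

where $D_n$ and $V_n$ contain the difference quotients of $g$ and $f$. For a monotone stencil, diagonal dominance gives $\|R(D,V)\|_\infty\le1$, so $K=1$.

We call $R(D,V)$ *admissible* if $D=\operatorname{diag}g'(y)$ and $V=\operatorname{diag}f'(y)$ for a vector $y$ with regular entries.

**Lemma 2.1** *If $R_1,\dots,R_n$ are admissible and $n\tau\le1$, then $K\ge\|R_1\cdots R_n\|_\infty$. If any other norm is used in (1.4), then $K$ is at least the spectral radius of this product.*

*Proof.* Let $y^l$ be the vector belonging to $R_l$, take any $y^0$ with entries interior to $J$, and define $b^l$ by (1.1). Given $z^0$, put $z^l=R_l^Tz^{l-1}$ and $\tilde y^l=y^l+\epsilon z^l$. Then $\tilde b^l-b^l=o(\epsilon)$. Dividing (1.4) by $\epsilon$ and letting $\epsilon\downarrow0$ gives $\|(R_1\cdots R_n)^Tz^0\|\le K\|z^0\|$. ∎

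**Remark 2.1** If $g$ and $f$ are $C^1$ near the entries of the $y^l$, the inverse function theorem allows us to keep $\tilde b=b$. Only the initial value is then perturbed.

**Lemma 2.2** *For every nonmonotone elliptic stencil there is a nonmonotone elliptic stencil in dimension one whose constant $K(h,\tau)$ is no larger.*

*Proof.* Take $\nu=(1,B,\dots,B^{d-1})$, with the integer $B$ so large that $k\mapsto\nu\cdot k$ is injective on $\{0\}\cup\operatorname{supp}w$. On functions of $\nu\cdot i$, the matrix $A$ acts as a one-dimensional stencil with the same weights. Its symbol $a(\xi\nu)$ satisfies (1.2), because $\nu_1=1$. Its $N$-periodic solutions lift to solutions of (1.1), and lifting multiplies all $\ell^1$ norms by $N^{d-1}$. ∎

## 3 Stability for Bi-Lipschitz Diffusion

In this section $D(t)$ is a measurable diagonal matrix with entries in $[1,\Lambda]$. Constants depend only on $\Lambda$ and the stencil.

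**Theorem 3.1** *There is a constant $C_0$ such that, for every period $N$, every solution of $\dot x+D(t)Ax=0$ satisfies*

$$\|x(t)\|_\infty\le C_0\|x(0)\|_\infty,\qquad t\ge0.$$

We first prove a Hölder estimate by the compactness method of Avellaneda and Lin [1], identifying the limit by compensated compactness [15]. We then apply the strong maximum principle at a suitably chosen scale.

For $\rho\ge1$, consider spatially periodic solutions of

$$\dot v+D(t)Av=F(t)\quad\text{on }\mathbb Z^d\times[-\rho^2,0], \tag{3.1}$$

where $F$ is bounded and depends only on $t$. Define

$$[v]_\rho^2=\rho^{-d-2}\int_{-\rho^2}^0\sum_ie^{-|i|/\rho}v_i(t)^2\,dt.$$

For functions of $s\in\mathbb R^d$ we use the same notation, for all $\rho>0$, with an integral in place of the sum. Let $(\delta_kv)_i=v_{i+k}-v_i$.

**Lemma 3.1** *Let $v$ solve (3.1), and put $u=\zeta v$, where*

$$\zeta_i(t)=(1+t/\rho^2)\exp\big(-\tfrac12\sqrt{1+|i/\rho|^2}\big).$$

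*For fixed $k,l\in\mathbb Z^d$, in the norm of $L^2(\mathbb Z^d\times(-\rho^2,0))$,*

$$\|\dot u\|+\rho^{-1}\|\delta_ku\|+\|\delta_k\delta_lu\|\le C\rho^{d/2-1}\big([v]_\rho+\rho^2\|F\|_\infty\big).$$

*Proof.* By (1.2) and Plancherel's theorem,

$$\|\delta_ku\|^2\le C\|Au\|\,\|u\|,\qquad\|\delta_k\delta_lu\|\le C\|Au\|. \tag{3.2}$$

Put $G=\dot u+DAu$. Multiply by $Au$, sum and integrate. Since $u(-\rho^2)=0$ and $A$ is positive semidefinite, we obtain $\|Au\|\le\|G\|$. Hence also $\|\dot u\|\le(1+\Lambda)\|G\|$. Now

$$G_i=\zeta_iF+\dot\zeta_iv_i+D_{ii}\sum_kw_k\Big(\frac{\zeta_i}{\zeta_{i+k}}-1\Big)\big((\delta_ku)_i+u_i\big).$$

The factor $\zeta_i/\zeta_{i+k}-1$ is $O(\rho^{-1})$, and its values for $k$ and $-k$ have sum $O(\rho^{-2})$. Therefore

$$\|G\|\le C\rho^{d/2-1}\big([v]_\rho+\rho^2\|F\|_\infty\big)+C\rho^{-1}\|G\|^{1/2}\|u\|^{1/2}.$$

Since $\|u\|\le\rho^{d/2+1}[v]_\rho$, Young's inequality and (3.2) finish the proof. ∎

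Let $\Pi=\mathbb R^d\times(-1,0]$. We write $L^2_{loc}$ for $L^2$ on compact subsets of $\Pi$.

**Lemma 3.2** *Let $v^j$ solve equations of the form (3.1), with $\rho_j\to\infty$ and $[v^j]_{\rho_j}\le1$. Suppose that $\rho_j^2F^j$ converges uniformly to a constant $c_*$. Then a subsequence of*

$$U^j(s,t)=v^j_{\lfloor\rho_js\rfloor}(\rho_j^2t)$$

*converges in $L^2_{loc}$ to a function $U$ with $[U]_1\le1$, $U_t,\nabla^2U\in L^2_{loc}$ and*

$$U_t-\mu\mathcal LU=c_*\quad\text{a.e. in }\Pi, \tag{3.3}$$

*for a measurable $\mu$ with values in $[1,\Lambda]$. Moreover, $[v^j-\kappa]_{\theta\rho_j}\to[U-\kappa]_\theta$ for $0<\theta<1$ and $\kappa\in\mathbb R$.*

*Proof.* Put

$$\partial_kW(s,t)=\rho_j\big(W(s+k/\rho_j,t)-W(s,t)\big),\qquad\mathcal L_j=-\tfrac12\sum_kw_k\partial_k\partial_{-k}.$$

By Lemma 3.1, the functions $U^j$, $U^j_t$, $\partial_kU^j$ and $\partial_k\partial_lU^j$ are bounded in $L^2_{loc}$. The Kolmogorov–Riesz theorem gives a strong limit $U$ with the stated regularity. Also $U^j_t\rightharpoonup U_t$ and $\mathcal L_jU^j\rightharpoonup\mathcal LU$. Fatou's lemma gives $[U]_1\le1$. The weighted norms converge because $[v^j]_{\rho_j}\le1$ controls their tails uniformly.

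The quotients $\partial_kU^j$ converge strongly in $L^2_{loc}$. This follows by applying $\|\partial_kW\|^2\le\|W\|\|\partial_k\partial_{-k}W\|$ to cutoffs of $U^j-U$.

Let $\varphi\in C_c^\infty(\mathbb R^d\times(-1,0))$. Since $\mathcal L_j$ and $\mathcal L$ are symmetric,

$$\int(\varphi U^j)_t\,\mathcal L_j(\varphi U^j)=0=\int(\varphi U)_t\,\mathcal L(\varphi U).$$

The commutators $(\varphi U^j)_t-\varphi U^j_t$ and $\mathcal L_j(\varphi U^j)-\varphi\mathcal L_jU^j$ converge strongly. Thus

$$\int\varphi^2U^j_t\,\mathcal L_jU^j\to\int\varphi^2U_t\,\mathcal LU. \tag{3.4}$$

Two real numbers satisfy $X=\mu Y$ for some $\mu\in[1,\Lambda]$ if and only if

$$X^2+\Lambda Y^2\le(1+\Lambda)XY.$$

This inequality holds for $X=U^j_t-\rho_j^2F^j$ and $Y=\mathcal L_jU^j$. Integrate it against $\varphi^2$. The left side is weakly lower semicontinuous, and the right side converges by (3.4). Hence it holds a.e. for $X=U_t-c_*$ and $Y=\mathcal LU$. This is (3.3). ∎

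We use two results of Krylov and Safonov ([11]; see also [14, Chapter VII]). Let $W$ be smooth in a cylinder $\Sigma=B\times(-t_0,0]$, where $B$ is an open ball about the origin, and let $1\le\mu\le\Lambda$.

* If $W_t=\mu\mathcal LW$, then on each compact subset of $\Sigma$ a parabolic Hölder norm of $W$, of exponent $\alpha>0$, is at most $C\|W\|_{L^2(\Sigma)}$.
* If $W\ge0$ and $W_t\ge\mu\mathcal LW$, then $(\int_EW^\epsilon)^{1/\epsilon}\le CW(0,0)$ for some $\epsilon>0$ and each compact $E\subset B\times(-t_0,0)$.

The constants depend only on $Q$, $\Lambda$ and the sets involved.

**Lemma 3.3** *Let $U$ be as in Lemma 3.2, with $c_*\ge0$. Then $U$ is continuous in $\Pi$, and:*

1. *If $c_*=0$, then $[U-U(0,0)]_\theta\le C\theta^\alpha$ for $\theta\le1/2$.*
2. *If $U\ge0$ and $U(0,0)=0$, then $U\equiv0$ and $c_*=0$.*

*Proof.* Fix a cylinder $\Sigma$ with $t_0<1$. Let $\mu_l\to\mu$ a.e. be mollifications with values in $[1,\Lambda]$. Solve

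$$\partial_tE_l-\mu_l\mathcal LE_l=G_l:=(\mu-\mu_l)1_\Sigma\,\mathcal LU\quad\text{in }\Pi,\qquad E_l(\cdot,-1)=0.$$

Multiplying by $-\mathcal LE_l$ gives $\|\mathcal LE_l\|\le\|G_l\|$ and then $\|\partial_tE_l\|\le(1+\Lambda)\|G_l\|$ in $L^2(\Pi)$. By dominated convergence, $E_l\to0$ in $L^2(\Pi)$.

The function $U_l=U-E_l$ solves $\partial_tU_l-\mu_l\mathcal LU_l=c_*$ in $\Sigma$, so it is smooth there. The Hölder estimate applies to $U_l-c_*t$. It shows that $U_l\to U$ locally uniformly, and it passes to the limit.

For assertion 1, use this estimate on $|s|\le1$. The region $|s|>1$ contributes at most $C\theta^{-d-2}e^{-1/\theta}$ to the squared norm. For assertion 2, apply the second Krylov–Safonov estimate to $U_l+o(1)\ge0$ in a slightly smaller cylinder, and let $\Sigma$ exhaust $\Pi$. ∎

**Lemma 3.4** *There is $\alpha'>0$ such that every solution of (3.1) satisfies*

$$[v-v_0(0)]_{\rho'}\le C(\rho'/\rho)^{\alpha'}\big([v]_\rho+\rho^2\|F\|_\infty\big),\qquad1\le\rho'\le\rho.$$

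*Proof.* Fix $\theta\le1/2$ such that the bound in Lemma 3.3(1) is less than $1/4$. For a constant $\rho_0\ge1/\theta$, put

$$H(\rho)=\min_\kappa[v-\kappa]_\rho+\rho_0\rho^2\|F\|_\infty,$$

and let $\kappa(\rho)$ be the minimizer. We claim that, if $\rho_0$ is large, then

$$\min_\kappa[v-\kappa]_{\theta\rho}\le H(\rho)/4\qquad\text{for }\rho\ge\rho_0.$$

Otherwise there are counterexamples with $\rho_0\to\infty$. Subtract $\kappa(\rho)$ and divide by $H(\rho)$. Lemma 3.2 then applies with $c_*=0$, and its limit contradicts Lemma 3.3(1).

It follows that $H(\theta\rho)\le H(\rho)/2$ for $\rho\ge\rho_0$. Also $|\kappa(\theta\rho)-\kappa(\rho)|\le CH(\rho)$. Iterate until the radius $\bar\rho$ lies in $[1,\rho_0)$. Apply Lemma 3.1 to $v-\kappa(\bar\rho)$ and integrate $\dot u_0$ in time. This gives $|v_0(0)-\kappa(\bar\rho)|\le CH(\bar\rho)$.

Summing the geometric series proves the estimate at the radii $\theta^l\rho$, with $\theta^{\alpha'}=1/2$. Intermediate radii cost only a constant factor. ∎

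*Proof of Theorem 3.1.* Suppose that the theorem is false. Then there are solutions $x^j$ with $\|x^j(0)\|_\infty\to0$ whose maximum norms eventually exceed $2$. Let

$$\chi(t)=2-(1+t)^{-1},$$

and let $t_j$ be the first time at which $\|x^j(t)\|_\infty=\chi(t)$. Since $\|x^j(t)\|_\infty\le e^{Ct}\|x^j(0)\|_\infty$, we have $t_j\to\infty$. After a translation and a change of sign, $x^j_0(t_j)=\chi(t_j)$.

On $[-t_j,0]$, put $v^j(t)=\chi(t_j+t)-x^j(t_j+t)$. Then $0\le v^j\le4$ and $v^j_0(0)=0$. Moreover, $v^j$ solves (3.1) with $F^j(t)=(1+t_j+t)^{-2}$. Define

$$\omega_j(\rho)=[v^j]_\rho+\rho^2t_j^{-2}.$$

For $1\le\rho\le t_j^{3/8}$ we have $t_j^{-2}\le\omega_j(\rho)\le C$. Hence, for large $j$, some $\rho_j\in[t_j^{1/8},t_j^{3/8}]$ satisfies

$$\omega_j(\rho_j)\le2^9\,\omega_j(\rho_j/2). \tag{3.5}$$

Indeed, otherwise at least $\frac14\log_2t_j$ successive halvings would give $C\ge t_j^{9/4}t_j^{-2}$.

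Since $\rho_j^2=o(t_j)$, we have $t_j^2F^j\to1$ uniformly on $[-\rho_j^2,0]$. Along a subsequence, Lemma 3.2 therefore applies to $v^j/\omega_j(\rho_j)$, with

$$c_*=\lim\rho_j^2t_j^{-2}/\omega_j(\rho_j)\in[0,1].$$

The limit $U$ is nonnegative. Lemma 3.4 gives $[U]_\theta\le C\theta^{\alpha'}$, so $U(0,0)=0$. By Lemma 3.3(2), $U\equiv0$ and $c_*=0$. Thus

$$\omega_j(\rho_j/2)/\omega_j(\rho_j)\to[U]_{1/2}+c_*/4=0,$$

which contradicts (3.5). ∎

**Theorem 3.2** *Let $g$ be bi-Lipschitz, and let $f$ have Lipschitz constant $L_f$. Let $C_0$ be the constant of Theorem 3.1 for $\Lambda=g_+/g_-$. Then*

$$K(h,\tau)\le2C_0e^{2C_0L_f}\qquad\text{whenever }2C_0L_f\tau\le1.$$

*Proof.* We have

$$R(D,0)=\int_0^\infty e^{-s}\exp(-s\tau h^{-2}DA)\,ds.$$

A product of such matrices, with the entries of each $D$ in $[g_-,g_+]$, is therefore an average of evolution operators covered by Theorem 3.1. Its maximum norm is at most $C_0$, and so is the $\ell^1$ norm of its transpose. Treating $V_nz^n$ as a source in (2.1), we obtain

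$$\|z^n\|_1\le C_0\Big(\|z^0\|_1+\tau\sum_{l=1}^n\|b^l-\tilde b^l\|_1+\tau L_f\sum_{l=1}^n\|z^l\|_1\Big).$$

Absorb the last summand and apply the discrete Gronwall inequality. ∎

**Remark 3.1** For $b=0$, comparing a solution with its translates shows that its total variation grows by at most the factor $K$. The same matrix bound gives maximum norm stability of the scheme $v^n=v^{n-1}+\tau g(-h^{-2}Av^n)$ for the fully nonlinear equation $v_t=g(\mathcal Lv)$. Both statements hold for bi-Lipschitz $g$ and elliptic stencils of any order.

## 4 Instability for Degenerate or Singular Diffusion

Let the stencil be nonmonotone. By Lemma 2.2 we may assume $d=1$. Let $r$ be the largest $k$ with $w_k\ne0$.

For a finite set $S\subset\mathbb Z$, let $P_Sx$ agree with $x$ outside $S$ and satisfy $AP_Sx=0$ on $S$. We say that $P_S$ *relaxes* $S$. If $S$ lies in an interval of length $L$, then (1.2) gives $A_{SS}\ge cL^{-2}I$ for the principal submatrix $A_{SS}$. Hence $P_S$ is well defined. It preserves constants.

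The recurrence $Ax=0$ has $2r$ nonzero characteristic roots, symmetric under inversion. By (1.2), the root $1$ is exactly double, and no other root has modulus one. The constants and the solutions belonging to the $r-1$ roots inside the unit circle therefore form the solution space of a recurrence of order $r$.

For $u=(u_0,\dots,u_{r-1})$, let $\mathcal Hu$ be the unique element of this space with $(\mathcal Hu)_{-l}=u_l$. For $i\ge0$,

$$(\mathcal Hu)_i=\lambda(u)+O(e^{-ci}|u|),$$

where $\lambda$ is linear and $\lambda(1,\dots,1)=1$.

Subtracting a suitable $\mathcal Hu$ from the solution $i\mapsto i$, we get a solution $\phi$ with

$$\phi_{1-r}=\dots=\phi_0=0,\qquad\phi_i=i+\phi_*+O(e^{-ci}).$$

This solution is nonzero and satisfies a recurrence of order $r+1$. Hence $\phi_1\ne0$.

**Lemma 4.1** *Let $L$ be large and $Ax=0$ on $\{1,\dots,L\}$. Put $u_l=x_{-l}$ and $u'_l=x_{L+1+l}$ for $0\le l<r$. Then, for $1\le i\le(L+1)/2$,*

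$$x_i=(\mathcal Hu)_i+\beta\phi_i+O\big(e^{-cL}(|u|+|u'|)\big),\qquad\beta=\frac{\lambda(u')-\lambda(u)}{L+1+2\phi_*}.$$

*Proof.* By the choice of $\beta$, the solutions $(\mathcal Hu)_i+\beta\phi_i$ and $(\mathcal Hu')_{L+1-i}-\beta\phi_{L+1-i}$ have the same affine part. Add them and subtract this affine part once. The resulting solution has the stated expansion. Its boundary values differ from those of $x$ by $O(e^{-cL}(|u|+|u'|))$, and the Dirichlet problem amplifies this error by at most $CL^2$. ∎

**Proposition 4.1** *There are $c,\gamma_0>0$ with the following property. For every large $\ell$, there are subsets $S_1,\dots,S_q$ of $\Omega=\{1,\dots,2\ell-1\}$, with $q\le5\ell$, such that*

$$\|P_{S_q}\cdots P_{S_1}1_\Omega\|_\infty\ge c\,\ell^{\gamma_0}.$$

*Proof.* Each set is relaxed together with its mirror image about $\ell$. Thus all vectors are symmetric and vanish outside $\Omega$. Fix a small $\epsilon>0$. We say that $x$ has a *plateau* $(L,M)$, where $M\ge1$, if

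$$|x_j-M|\le\epsilon M/L\qquad\text{for }L<j<2\ell-L.$$

We shall find constants $c_0$, $L_0$ and $L_1$ such that, for $L_0\le L\le\ell/2$, at most five relaxations turn a plateau $(L,M)$ into a plateau $(L+L_1,M')$ with

$$M'\ge M(1+c_0/L). \tag{4.1}$$

Use the coordinate $i=L+1-j$ and the unknown $v=L(M-x)/M$. The plateau begins at $i=0$ and extends towards negative $i$, and $|v|\le\epsilon$ on it. Below, $o(1)$ refers to $L\to\infty$.

*Step 1.* Relax $\{1,\dots,L\}$. Apply Lemma 4.1 to $v$, with $u=O(\epsilon)$ and $u'=(L,\dots,L)$. On any fixed range of indices, $v$ now equals $\phi^+$ up to $O(\epsilon)+o(1)$. Here $\phi^+_i=\phi_i$ for $i\ge1$, and $\phi^+_i=0$ for $i\le0$.

*Step 2.* Relaxing a single node $i$ replaces $v_i$ by $\sum_k\pi_kv_{i+k}$, where $\pi_k=w_k/\sum_lw_l$. The denominator is the mean of $a$, so it is positive. We show that at most three such relaxations turn $\phi^+$ into a vector $\hat v$ with

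$$\hat v_{i_*}<0,\qquad\hat v_i=0\ \text{ for all other }i<i_*+r, \tag{4.2}$$

for some $i_*\le0$.

First relax the node $1-r$. It receives the value $\pi_r\phi_1\ne0$. If this is negative, (4.2) holds. If it is positive, there are two cases.

* If $\pi_r<0$, relax $1-2r$. It receives $\pi_r^2\phi_1<0$.
* If $\pi_r>0$, choose $0<k<r$ with $\pi_k<0$. Relax $1-r-k$ and then $1-2r-k$. They receive the negative values $\pi_k\pi_r\phi_1$ and $\pi_k\pi_r^2\phi_1$.

In both cases (4.2) holds at the last relaxed node. Apply the same relaxations to $v$. Near $i_*$, the result is $\hat v+O(\epsilon)+o(1)$.

*Step 3.* Since $\lambda(1,\dots,1)=1$, some coordinate vector $e_l$ has $\lambda(e_l)>0$. Relax all nodes strictly between the node $i_*-l$ and its mirror image. By (4.2), the boundary data at both ends are

$$u=\hat v_{i_*}e_l+O(\epsilon)+o(1).$$

Put $2c_0=-\hat v_{i_*}\lambda(e_l)>0$. If $\epsilon$ is small and $L_0$ is large, then $\lambda(u)\le-c_0$ and $|u|\le C$.

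The relaxed interval has length at least $L$, and Lemma 4.1 applies with $\beta=0$. So there is $L_1=L_1(\epsilon)$ such that $|v_i-\lambda(u)|\le\epsilon/2$ from $i=-L_1$ to the centre, provided $L_0$ is large. Take also $L_0\ge L_1$. Then $x$ has a plateau $(L+L_1,M')$ with $M'=M(1-\lambda(u)/L)$. This proves (4.1).

The vector $1_\Omega$ has a plateau $(L_0,1)$. Repeat the three steps while $L\le\ell/2$. The final height is at least

$$\prod_{k\ge0:\ L_0+kL_1\le\ell/2}\Big(1+\frac{c_0}{L_0+kL_1}\Big)\ge c\,\ell^{c_0/L_1}.\qquad∎$$

We next realize relaxations by steps of the scheme. Given regular points $s_0,s_1$ with $g'(s_1)>0$ and a time $T\ge\tau$, define

$$\varepsilon=\frac{h^2}{Tg'(s_1)}+T\big(h^{-2}g'(s_0)+f'(s_0)+f'(s_1)\big). \tag{4.3}$$

**Lemma 4.2** *Let $\Omega$ be a set of at most $C\ell^2$ nodes with $A_{\Omega\Omega}\ge c\ell^{-2}I$, and let $S_1,\dots,S_q\subset\Omega$. There is a constant $C_1$ such that, if $C_1q\ell^{11}\varepsilon\le1$, then some product $X$ of at most $2qT/\tau$ admissible matrices satisfies*

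$$\|X-P_{S_q}\cdots P_{S_1}\|_\infty\le C_1q\ell^{11}\varepsilon.$$

*Proof.* Put $\sigma=\tau h^{-2}g'(s_1)$ and $k=\lceil T/\tau\rceil$. For $S\subset\Omega$, let $R_S=(I+\sigma\operatorname{diag}(1_S)A)^{-1}$. Then

$$R_S^kx=P_Sx+(I+\sigma A_{SS})^{-k}(x-P_Sx), \tag{4.4}$$

and the same formula holds for every other power.

Both $R_S$ and $P_S$ fix $P_\Omega x$. They preserve the space of vectors $e$ supported in $\Omega$, and they do not increase $e^TAe$ there. For $e=x-P_\Omega x=A_{\Omega\Omega}^{-1}(Ax)_\Omega$, we have $e^TAe\le C\ell^4\|x\|_\infty^2$. Hence every product of matrices $R_S$ and $P_S$ has maximum norm at most $\Gamma:=C\ell^3$.

Similarly $\|x-P_Sx\|_2\le C\ell^3\|x\|_\infty$. So (4.4) gives

$$\|R_S^k-P_S\|_\infty\le C\ell^5/(k\sigma)\le C\ell^5\varepsilon.$$

By telescoping, $R_{S_q}^k\cdots R_{S_1}^k$ is within $Cq\ell^{11}\varepsilon$ of $P_{S_q}\cdots P_{S_1}$.

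The vector equal to $s_1$ on $S$ and $s_0$ elsewhere gives an admissible matrix $(R_S^{-1}+B_S)^{-1}$, where $k\|B_S\|_\infty\le C\varepsilon$. Number the $qk$ factors as $R_l$ and $B_l$, and let $X_l$ be the partial products of the admissible matrices. Then

$$X_l=R_l\cdots R_1-\sum_{i\le l}R_l\cdots R_iB_iX_i.$$

If $C_1$ is large, our assumption implies $\max_l\|X_l\|_\infty\le2\Gamma$. The sum is therefore at most $Cq\Gamma^2\varepsilon$ in norm. Take $X=X_{qk}$. ∎

**Theorem 4.1** *Let the stencil be nonmonotone and $f$ be Lipschitz. There are $c>0$ and $\gamma>0$, with $\gamma$ depending only on the stencil, such that*

$$K(h,\tau)\ge c\max(h,\tau)^{-\gamma}\quad\text{if }g_-=0,$$

$$K(h,\tau)\ge c\max(h,\tau/h^2)^{-\gamma}\quad\text{if }g_+=\infty.$$

*Proof.* Proposition 4.1 holds unchanged on the periodic grid when $2\ell+2r\le N$. If also $5C_1\ell^{12}\varepsilon\le1$ and $10\ell T\le1$, then Lemmas 4.2 and 2.1 give $K\ge c\ell^{\gamma_0}-1$. Since $K\ge1$, we obtain

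$$K\ge c\min\big(\varepsilon^{-1/12},T^{-1},h^{-1}\big)^{\gamma_0}.$$

If $g_-=0$, fix $s_1$, take $T=\max(h,\tau)$, and choose $s_0$ with $g'(s_0)\le h^2$. Then $\varepsilon\le CT$.

If $g_+=\infty$, fix $s_0$, take $T=\tau$, and choose $g'(s_1)$ so large that $\varepsilon\le C\tau/h^2$.

Both assertions follow with $\gamma=\gamma_0/12$. ∎

Theorems 3.2 and 4.1, together with $K=1$ for monotone stencils, give the criterion.

**Theorem 4.2** *Let $f$ be Lipschitz. The scheme (1.1) is stable if and only if the stencil is monotone or $g$ is bi-Lipschitz.*

**Corollary 4.1** *Let $f$ be Lipschitz and $g_-=0$, as for the porous medium equation and the Stefan problem. If the stencil has order greater than two, then $K(h,\tau)\to\infty$ however $h$ and $\tau$ tend to zero.*

*Proof.* Order greater than two means $a(\xi)=\xi^TQ\xi+o(|\xi|^4)$. Then $\sum_kw_k(k\cdot\xi)^4=0$ for all $\xi$, so some weight is negative. ∎

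## 5 Non-Lipschitz reaction and an example

For linear $g$, the scheme is a contraction in $\ell^2$ for every nondecreasing $f$. For bi-Lipschitz $g$ and Lipschitz $f$, it is stable by Theorem 3.2. We now show that nonlinear diffusion and a non-Lipschitz reaction together can cause exponential instability, even when $g$ is bi-Lipschitz.

**Proposition 5.1** *For each nonmonotone stencil there are $\varepsilon_0,\eta,h_0\in(0,1)$ with the following property. Let $h\le h_0$ and $T\ge\tau$. Let $s_0,s_1,s_2$ be regular points such that the number (4.3) satisfies $\varepsilon\le\varepsilon_0$ and*

$$1+\tau h^{-2}g'(s_2)\le\varepsilon_0\,\tau f'(s_2). \tag{5.1}$$

*Then $K\ge(1+\eta)^{\lfloor1/(5T)\rfloor}$, whatever norm is used in (1.4).*

*Proof.* By restricting the norm to the subspace used in Lemma 2.2, we may assume $d=1$. Choose $j\ne0$ with $A_{0j}=-w_j>0$, and put $3\eta=A_{0j}/A_{00}$.

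Let $\Omega=\{i:|i|<\ell\}$. Let $\psi$ vanish outside $\Omega$, with $\psi_0=1$ and $A\psi=0$ on $\Omega\setminus\{0\}$. This vector minimizes $\psi^TA\psi$ under its prescribed values. Comparison with a tent function gives $\psi^TA\psi\le C/\ell$. Hence $\psi_i\to1$ for $|i|\le r$ as $\ell\to\infty$.

Let $E=\operatorname{diag}(1_{\Omega\setminus\{j\}})$ and $Z=P_{\Omega\setminus\{0\}}P_{\{0\}}E$. Then

$$Zx=\vartheta(x)\psi,\qquad\vartheta(x)=-\frac1{A_{00}}\sum_{i\ne0,j}A_{0i}x_i.$$

The row sums of $A$ vanish, so $\vartheta(1,\dots,1)=1+3\eta$. Fix $\ell$ so large that $\kappa:=\vartheta(\psi)\ge1+2\eta$, and take $h_0\le1/(2\ell+2r)$. The matrix $Z$ has the eigenvalue $\kappa$, and

$$(zI-Z)^{-1}=z^{-1}\big(I+Z/(z-\kappa)\big).$$

This resolvent is bounded on the circle $|z-\kappa|=\eta$, uniformly in $N$. Consequently every matrix within a fixed small distance of $Z$, in the maximum norm, has an eigenvalue inside this circle.

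Consider the vector equal to $s_0$ on $\Omega\setminus\{j\}$ and $s_2$ elsewhere. By (4.3) and (5.1), its matrices $D,V$ satisfy

$$(I+\tau V)^{-1}=E+O(\varepsilon_0),\qquad(I+\tau V)^{-1}\tau h^{-2}D=O(\varepsilon_0).$$

Hence $R(D,V)=E+O(\varepsilon_0)$. Lemma 4.2 with $q=2$ approximates the other two factors of $Z$.

For small $\varepsilon_0$, we have thus found a product of at most $5T/\tau$ admissible matrices with spectral radius at least $1+\eta$. Repeat it $\lfloor1/(5T)\rfloor$ times and apply Lemma 2.1. ∎

**Theorem 5.1** *For each nonmonotone stencil there is a constant $\Lambda_0$ with the following property. Suppose that $g_+>\Lambda_0g_-$ and that $f'/(1+g')$ is not essentially bounded. Then there is $c>0$ such that*

$$K(h,\tau)\ge e^{c/h^2}\qquad\text{for all small }h\text{ and all }\tau\le ch^2,$$

*whatever norm is used in (1.4).*

*Proof.* Take $\Lambda_0=8/\varepsilon_0^2$. Choose regular points with $g'(s_1)>\Lambda_0g'(s_0)$, and put $T=2h^2/(\varepsilon_0g'(s_1))$. Then $\varepsilon\le3\varepsilon_0/4+O(h^2)$. For any $h$ and $\tau\le T$, the assumption on $f'$ supplies a point $s_2$ satisfying (5.1). Apply Proposition 5.1. ∎

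The construction is local, so it extends to unstructured planar meshes. Consider linear finite elements on a quasi-uniform family of triangulations of a polygon, with Dirichlet conditions. Let $B$ be the stiffness matrix of $-\Delta$ and $M$ the lumped mass matrix. In (1.1) and (1.4), take $A=h^2M^{-1}B$ and $\|z\|_1=\sum_iM_{ii}|z_i|$. If the two angles opposite each interior edge have sum at most $\pi$, then $K=1$ by diagonal dominance.

**Theorem 5.2** *Let $\delta>0$. There are constants $C_\delta$ and $\Lambda_0$, depending only on $\delta$ and the quasi-uniformity, with the following property. Suppose that each mesh has one edge, at distance at least $C_\delta h$ from the boundary, whose opposite angles have sum at least $\pi+\delta$. If $g$ and $f$ satisfy the assumptions of Theorem 5.1, then its conclusion holds for the finite element scheme.*

*Proof.* The matrix $A$ is self-adjoint for the inner product with weights $h^{-2}M_{ii}$, and these weights are bounded above and below. Lemmas 2.1 and 4.2 hold with this inner product.

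Label the ends of the edge $0$ and $j$, and let $\alpha_1,\alpha_2$ be its opposite angles. Then

$$B_{0j}=-\tfrac12(\cot\alpha_1+\cot\alpha_2)\ge c(\delta)>0.$$

Let $\Omega$ be the set of nodes within distance $\ell h$ of node $0$. It has at most $C\ell^2$ elements, and Friedrichs' inequality gives the eigenvalue bound required in Lemma 4.2.

In the proof of Proposition 5.1, replace the tent function by the interpolant of a logarithmic cutoff between the radii $h$ and $\ell h$. This gives $\psi^TB\psi\le C/\log\ell$. So again $\psi\to1$ at the neighbours of node $0$, uniformly over the meshes. Fix $\ell$ as before and take $C_\delta=\ell+2$. The remaining arguments are unchanged. ∎

**Example 5.1** Consider (1.3) on $J=[0,1]$ with any nonmonotone stencil, for instance the fourth order stencil $\frac1{12}(1,-16,30,-16,1)$ in each coordinate direction. Here $g_-=0$ and $f'/(1+g')$ is unbounded, so Theorem 5.1 applies.

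Larger time steps are covered as well. Take $s_1=1/2$, $s_0=h^{2/(m-p)}$, a sufficiently small $s_2$, and $T=\max(\tau,Ch^2)$. Then

$$h^{-2}g'(s_0)+f'(s_0)=(m+p)h^{-2(1-p)/(m-p)}.$$

For small $h$, Proposition 5.1 gives

$$K\ge\exp\big(c/\max(\tau,h^2)\big)\qquad\text{whenever }\tau\le c\,h^{2(1-p)/(m-p)}.$$

The instability needs neither large data nor negative values. Let $m=2$, $p=1/2$ and $\tau=h$. Fix $0<\delta<1$, and take

$$s_0=h^{4/3},\qquad s_1=\delta h,\qquad s_2=h^3,\qquad T=h/(\varepsilon_0\delta).$$

Then $\varepsilon=\varepsilon_0/2+O(h^{1/3})$, and (5.1) holds for small $h$. The construction gives a time-periodic solution of (1.1) with

$$0<y^n_i\le\delta h,\qquad|b^n_i|\le\delta+C\delta^2+\sqrt{\delta h}.$$

By Remark 2.1, with the source held fixed, the derivative of this solution with respect to its initial value reaches norm at least $e^{c\delta/h}$ by time $1$. For the standard second order stencil, the corresponding derivative at any positive solution has $\ell^1$ norm at most $1$.

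**Remark 5.1** We have not decided $\ell^1$ stability for non-Lipschitz $f$ when $g_+\le\Lambda_0g_-$. Nor have we decided whether the lower bounds persist when (1.4) is restricted to $b=\tilde b=0$.
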